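# Arbitrarily Sparse Obstacles Can Lock a Team of Agents: Limits of Prioritized Behavioral Control and a Clearance Condition for Fixed-Time Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether identical spherical agents can always reach a formation without collisions when the obstacles are far enough apart. The answer is no, both in the plane and in space. For a safe distance $d$ and every $\Delta\ge2d$, we construct agent-sized obstacles, at least $\Delta$ apart and with no surrounding walls, that hold a large team so that no agent can move. The team size is polynomial in $\Delta/d$, and a trap persists on an open set of initial positions with inverse-polynomial clearance. It follows that no formation spacing independent of the team size guarantees global convergence for a scheme that protects accomplished high-priority tasks. Conversely, suppose that obstacles and targets are static, that the initial and target configurations have separation $D>d$, and that $\Delta>D^2/\sqrt{D^2-d^2}$. Then a centrally planned reference and a sliding mode law steer any number of second-order agents, with a known uncertainty bound, into formation in any prescribed time.

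## I. Introduction

Teams of autonomous vehicles often have to reach a formation while avoiding each other and the surrounding obstacles. The null-space-based behavioral (NSB) approach ranks these tasks and executes each one only as far as it does not disturb those above it [1]. Zhou, Cheng, Sun and Xia [2] combined this approach with fixed-time control [3]. In their design, each agent merges a formation task with the avoidance of its nearest object, and a small rotated term moves it out of a local minimum. They leave the case of many conflicting tasks open, noting that it requires a new treatment of local minima and a new convergence proof.

One would expect these difficulties to disappear in a sparse environment. A single robot among disjoint spherical obstacles can be steered to its goal from almost every position [4]. Such designs have been extended to uncertain second-order dynamics and to teams [5]. The deadlocks of reactive multi-robot controllers have been described as force equilibria, and resolved for two and three robots [6]. Moreover, a cluster of agents that touches only one obstacle can always expand away from it. It is therefore natural to expect that a sufficiently large obstacle spacing makes the formation problem solvable for every team.

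Immobile arrangements of balls are studied in packing theory. The sparse packings of Böröczky [7] and Kahle [8] prevent the motion of any single disk, which does not exclude a cooperative escape. The packings in [9] resist collective motions but are periodic, and those in [10] also use unequal radii. The effect of dilute pinned particles has been studied numerically in bulk packings near the jamming density [11]. A finite team in open space is different, because it has a free surface that must hold itself in place over the long distances between obstacles.

In contrast to these settings, this paper treats finite teams of congruent balls with no container. The contributions are as follows.

(1) For every obstacle spacing, we construct a team that cannot move at all, in both $\mathbb R^2$ and $\mathbb R^3$. The obstruction is geometric, so it applies to every controller that maintains the safe distance, including centralized and randomized ones. It survives small perturbations of the agents and small motions of the obstacles. To the best of our knowledge, no such arrangement was known.

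(2) Agents that have reached their targets can take the place of the obstacles. Hence no redesign of the escape term can make a strict hierarchy of arbitrarily many formation tasks globally convergent, even without obstacles and for any prescribed minimum spacing of the targets.

(3) For static obstacles and targets, we give an explicit relation between clearance and obstacle spacing under which fixed-time formation is possible for every team size. The critical clearance and the critical team size are then bounded on both sides by powers of the spacing. The upper and lower exponents do not match.

Section II formulates the problem, and Section III constructs the locked configurations. Section IV gives the fixed-time controller, Section V discusses the two thresholds, and Section VI concludes. All proofs are in the Appendix.

*Notation:* The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The $k$th unit vector is $e_k$, and $p_k$ is the $k$th coordinate of a lattice point $p$. The dimension is $\nu\in\{2,3\}$. The letter $C$ denotes an absolute constant whose value may change between occurrences.

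## II. Preliminaries and Problem Formulation

### A. Collision-Free and Locked Configurations

Consider $n$ agents with positions $x_i\in\mathbb R^\nu$ and a finite set $\mathcal O=\{o_j\}$ of obstacle centers. For $r>0$, define
$$\mathcal F_r(\mathcal O)=\{x:\ \|x_i-x_{i'}\|\ge r\ \ (i\ne i'),\quad \|x_i-o_j\|\ge r\ \ \text{for all } i,j\}.$$
As in [2], one safe distance $d$ applies to all objects. The collision-free set is then $\mathcal F_d(\mathcal O)$, and we require a motion to stay in it at all times. The set $\mathcal O$ is *$\Delta$-separated* if its points are pairwise at least $\Delta$ apart.

**Definition 1.** A configuration is **locked** if it is an isolated point of $\mathcal F_d(\mathcal O)$.

### B. Prioritized Multi-Behavior Composition

Let $g_i$ be the target of agent $i$. Collision avoidance has the highest priority, followed by the tasks $x_i=g_i$ in the order of their indices.

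**Definition 2.** A motion **protects the first $m$ tasks with tolerance $\delta$** if $\|x_i(t)-g_i\|\le\delta$ for all $i\le m$ and $t\ge0$.

Suppose that a strict kinematic hierarchy starts at a collision-free state where the first $m$ tasks hold. Standing still is safe and satisfies these tasks, and lower tasks may not disturb them. The hierarchy therefore protects them with tolerance zero.

### C. Problem Formulation

The agents have the dynamics
$$\ddot x_i=u_i+f_i(x_i,\dot x_i,t),\qquad i=1,\dots,n,\tag{1}$$
where the measurable function $f_i$ collects uncertainties and disturbances. Solutions are understood in the sense of Filippov. The following assumption is used only in Section IV.

**Assumption 1.** Continuous functions $\gamma_i$ are known such that $\|f_i(x_i,\dot x_i,t)\|\le\gamma_i(x_i,\dot x_i)$.

We ask whether some ratio $\Delta/d$, independent of $n$, guarantees that the formation can be reached from almost every collision-free position. If not, we seek an additional condition that guarantees formation in a fixed time.

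## III. Design of Locked Configurations

We perturb a square or cubic array of touching balls and declare a sparse subset of them to be obstacles. The perturbation makes the surface slightly concave between the obstacles. Compression along the surface then pushes the surface balls inward, as in the curved chains of [7].

The main difficulty is that all balls are congruent. Opposite sides of the array can both be concave only if the rows between them have different lengths, although they contain equally many balls. We obtain these differences by sliding a few rows lengthwise. Sliding a row by $\varepsilon$ bends each row that crosses it, and shortens that row by about $\varepsilon^2$.

### A. Perturbed Lattices

Normalize $d=1$, and let $s\ge4$ be the smallest even integer with $s\ge\Delta+1$. The points of $\Lambda=\{0,\dots,N\}^\nu$ are called *sites*. A *$k$-line* is a row of $N+1$ sites parallel to $e_k$, and a *bond* joins consecutive sites of a line.

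Some sites are *pins*. These will be the obstacles, and all other sites will be agents. Some lines are *cut* by deleting one bond incident to a pin. The other endpoint of the deleted bond is called a *tip*. The remaining bonds are *contacts*, and they divide each line into one or two connected *pieces*. Both designs below have the following properties.

- **(P1)** The corners of $\Lambda$ are pins, and any two pins differ by at least $s$ in some coordinate.
- **(P2)** Every piece contains a pin.

Site $p$ is placed at $y_p=p+z(p)$. A contact $\{p,p+e_k\}$ has length one exactly when
$$z_k(p+e_k)-z_k(p)=-\tfrac12\|z(p+e_k)-z(p)\|^2.\tag{2}$$
The *recess* of an end of a $k$-line is its inward displacement, namely $z_k$ at coordinate $0$ and $-z_k$ at coordinate $N$. On a cut line we prescribe both recesses. On an uncut line we require them to be equal.

In this section and its proofs, $O(\varepsilon^j)$ denotes a quantity bounded by $N^C\varepsilon^j$. The phrase "for small $\varepsilon$" means for $0<\varepsilon\le N^{-C}$ with $C$ sufficiently large.

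**Lemma 1.** Suppose that the prescribed recesses have magnitude at most $\varepsilon$. Let $z_k^0$ vanish on uncut $k$-lines. On each piece of a cut $k$-line, let it equal the value of $z_k$ prescribed at the end of the line belonging to that piece. For small $\varepsilon$, the equations (2) and the end conditions have a solution $z=z^0+O(\varepsilon^2)$. The recess of an uncut line is
$$\tfrac14\sum\|z^0(p')-z^0(p)\|^2+O(\varepsilon^3),\tag{3}$$
where the sum runs over its bonds $pp'$.

**Definition 3.** A design is **compressed** if, for small $\varepsilon$, every deleted bond has length greater than one, and there are contact forces $\sigma_b\in[\varepsilon^7,2]$ such that
$$\sum_{p':\ pp'\text{ a contact}}\sigma_{pp'}(y_p-y_{p'})=0\qquad\text{at every non-pin site }p.\tag{4}$$

### B. Design in Three-Dimensional Space

Set $c=s^3$, $q=2c+1$ and $N=2q$. The pins are the sites with
$$p_1+sp_2+s^2p_3\equiv0\ \text{ or }\ c\pmod q.\tag{5}$$
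A line is an *edge line*, a *face line* or an *inner line* according as two, one or none of its constant coordinates lie in $\{0,N\}$. An inner line whose ends are pins is called a *key*. The keys are the rows that we slide.

Let $\kappa=1/(8N^3)$, and define
$$\varphi(0)=\varphi(N)=0,\qquad \varphi(j)=1+\kappa j(N-j)\quad(0<j<N).$$
This sequence is strictly concave:
$$\kappa_j:=\varphi(j)-\tfrac12\big(\varphi(j-1)+\varphi(j+1)\big)\in[\kappa,1],\qquad 0<j<N.\tag{6}$$

**Lemma 2.** The pins (5) have the following properties.

(a) Property (P1) holds, and any $q$ consecutive sites of a line include a pin.

(b) A site with a coordinate equal to $1$ lies on at most two keys.

(c) The keys $L$ can be given amplitudes $a_L\in[\frac14,\frac34]$ such that, for all $k\ne l$ and all $j$, the keys parallel to $e_k$ in the plane $p_l=j$ satisfy $\sum a_L^2=\varphi(j)$.

We cut each key $L$ between its coordinates $0$ and $1$, and prescribe the recess $-a_L\varepsilon$ at both ends. Thus both end pins protrude from the cube. No other line is cut, so (P2) holds.

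**Lemma 3.** The three-dimensional design is compressed.

### C. Design in the Plane

In the plane, a sliding row crosses all transverse inner rows and shortens them equally. We therefore adjust the length of each inner row by a separate gap.

Set $q=s^2+1$ and $N=11q$, which are both odd. The pins are the sites with $p_1+sp_2\equiv0\pmod q$. On each line they occur with period $q$, so consecutive pins have coordinates of opposite parity. The *index* $j$ of a line is its constant coordinate. The four boundary lines, with $j\in\{0,N\}$, are uncut. In both directions, the inner lines are cut as follows.

1. The lines of index $5q$ and $6q$ are the keys. The even key $6q$ is cut between coordinates $0$ and $1$, and the odd key $5q$ between $N-1$ and $N$.
2. Every other even line is cut just after a pin with coordinate in $[q,3q)$.
3. Every other odd line is cut just before a pin with coordinate in $(8q,10q]$.

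In rules 2 and 3, two pins are available. We choose the one that gives the tip an odd coordinate along the line if $j<N/2$, and an even coordinate if $j>N/2$.

At the end of each key farthest from its cut, prescribe the recess $-\varepsilon$. At all other ends of inner lines, prescribe
$$\tfrac12\psi(j)\varepsilon^2,\qquad \psi(j)=1+j(N-j)/N^2\in[1,\tfrac54].\tag{7}$$

**Lemma 4.** The planar design satisfies (P1) and (P2), and it is compressed.

### D. Locking and Failure of Task Priority

Positive contact forces prevent any contact from opening to first order. Once the contacts are closed, the pins prevent the rows from sliding. This is the classical rigidity criterion for strut frameworks [12], [13], and its quantitative form gives the main result.

**Theorem 1.** There is an absolute constant $C$ such that the following holds for $\nu\in\{2,3\}$, every $d>0$ and every $\Delta\ge2d$.

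(a) There are a $\Delta$-separated set $\mathcal O\subset\mathbb R^\nu$ and a locked configuration $x\in\mathcal F_d(\mathcal O)$ of $n\ge1$ agents, with
$$n+|\mathcal O|\le C(\Delta/d)^{\nu^2}.$$

(b) For some $\delta\ge d\,(d/\Delta)^C$, the enlarged arrangement $(x^*,\mathcal O^*)=(1+2\delta/d)(x,\mathcal O)$ is a robust trap. Namely, $x^*\in\mathcal F_{d+2\delta}(\mathcal O^*)$, and every continuous collision-free motion of the agents and obstacles with
$$\|x_i(0)-x_i^*\|\le\delta,\qquad \|o_j(t)-o_j^*\|\le\delta\qquad\text{for all }i,j,t$$
satisfies $\|x_i(t)-x_i^*\|<d/10$ for all $i$ and all $t\ge0$.

**Remark 1.** The theorem does not involve the dynamics. From an open set of strictly collision-free positions, it excludes every objective that requires some agent to leave its ball of radius $d/10$. This includes both the fixed and the flexible formations of [2] around a distant leader.

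**Corollary 1.** For every $\Delta\ge2d$, there is an obstacle-free problem with at most $C(\Delta/d)^{\nu^2}$ agents and $\Delta$-separated targets that has the following property. There are an index $m<n$, a number $\delta\ge d(d/\Delta)^C$, and a collision-free configuration $x^*$ with $x_i^*=g_i$ for $i\le m$. If a collision-free motion starts with every agent within $\delta$ of $x_i^*$ and protects the first $m$ tasks with tolerance $\delta$, then
$$\|x_i(t)-g_i\|>\Delta\qquad\text{for all }i>m\text{ and }t\ge0.$$

**Remark 2.** Rotation terms, noise and higher gains cannot remove this local minimum while the first $m$ tasks remain protected. A globally convergent scheme must be prepared to give up an accomplished task. Since distances between agents are invariant under translation, the corollary also holds in the frame of a moving virtual leader.

## IV. Fixed-Time Control Design under a Clearance Condition

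The clearance in Theorem 1 shrinks as $\Delta$ grows, and we now show that it must. Separation conditions on initial and target positions are common in multi-robot planning [14]–[16]. Here the separation may exceed $d$ by an arbitrarily small amount. The agents are removed one at a time, as in [17], with a large empty ball selecting the next agent to move.

**Lemma 5.** Let $D>d$, and let $\mathcal O$ be $\Delta$-separated with
$$\Delta>\frac{D^2}{\sqrt{D^2-d^2}}.\tag{8}$$
Any two configurations in $\mathcal F_D(\mathcal O)$ are joined in $\mathcal F_d(\mathcal O)$ by $2n$ moves, each of which takes one agent along a polygonal path.

Given a reference trajectory $x_{id}$, define $\tilde x_i=x_i-x_{id}$ and $\mathcal S_i=\dot{\tilde x}_i+\tilde x_i$. We use the standard unit-vector sliding mode law [18]
$$u_i=\ddot x_{id}-\dot{\tilde x}_i-(\gamma_i+1)\frac{\mathcal S_i}{\|\mathcal S_i\|}.\tag{9}$$

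**Theorem 2.** Consider the agents (1) under Assumption 1, with static $\Delta$-separated obstacles and static targets. Suppose that (8) holds for some $D>d$, and that $x(0),g\in\mathcal F_D(\mathcal O)$. For any $n$, any initial velocities and any $T>0$, there are references, planned from the initial state, the targets and the obstacles, for which (9) gives
$$x(t)\in\mathcal F_d(\mathcal O)\quad(t\ge0),\qquad x(t)=g\quad(t\ge T).$$

**Remark 3.** For $D=\sqrt2\,d$, condition (8) reads $\Delta>2d$, which is the usual disjointness assumption for a single robot. In [2], the repulsive radius and the safe distance are related by $D^2-d^2=2\phi_s$ in our notation, where $\phi_s$ is a design tolerance. Condition (8) then becomes $\Delta>D^2/\sqrt{2\phi_s}$. Theorem 1 shows that, at a given spacing, this tolerance cannot be made arbitrarily small if the guarantee is to cover all teams.

## V. Critical Team Size and Critical Clearance

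Let $n^*(\Delta)$ be the least number of agents for which some $\Delta$-separated set $\mathcal O$ makes $\mathcal F_d(\mathcal O)$ fail to be path connected. Let $\delta^*(\Delta)$ be the supremum of those $\delta$ for which, for some team and some such $\mathcal O$, two configurations in $\mathcal F_{d+\delta}(\mathcal O)$ cannot be joined in $\mathcal F_d(\mathcal O)$.

**Theorem 3.** For $\nu\in\{2,3\}$ and $\Delta\ge3d$,
$$\frac{\Delta}{\sqrt2\,d}-1\le n^*(\Delta)\le C\Big(\frac\Delta d\Big)^{\nu^2},\qquad \Big(\frac d\Delta\Big)^{C}\le\frac{\delta^*(\Delta)}{d}\le\Big(\frac d\Delta\Big)^2.$$

Thus traps among sparse obstacles require teams that are both large and tightly packed. A spacing assumption can exclude them if it depends on the team size or on the clearance, but not if it depends on neither.

## VI. Conclusions

This paper showed that arbitrarily sparse obstacles can immobilize a finite team of congruent agents, in the plane and in space. Agents at their targets can do the same, which rules out a globally convergent extension of strictly prioritized behavioral control to arbitrarily many formation tasks. For static obstacles and targets with $\Delta\ge3d$, a clearance of $d^3/\Delta^2$ restores fixed-time formation for every team size. The exact exponents in Theorem 3 remain open, as does a distributed realization of Theorem 2.

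## Appendix

### A. Proof of Lemma 1

Write (2) and the end conditions as $Az=r+Q(z)$, where $Q$ collects the quadratic terms. On each piece, the linear part prescribes all consecutive differences of $z_k$, together with either one end value or the sum of the two end values. Hence $A$ is invertible, $\|A^{-1}\|_\infty\le N+1$, and $A^{-1}r=z^0$.

On the ball $\|z\|_\infty\le2\varepsilon$, the map $Q$ has size at most $24\varepsilon^2$ and Lipschitz constant at most $24\varepsilon$. For small $\varepsilon$, the map $z\mapsto z^0+A^{-1}Q(z)$ is therefore a contraction of this ball. Its fixed point is $z^0+O(\varepsilon^2)$. Summing (2) along an uncut line gives (3). ∎

### B. Proof of Lemma 2

**(a)** Let $v$ be the difference of two pins, and suppose that $|v_k|\le s-1$ for all $k$. The integer $v_1+sv_2+s^2v_3$ has magnitude at most $c-1$ and is congruent to $0$ or $\pm c$ modulo $2c+1$. It is therefore zero, and successive reduction modulo $s$ gives $v=0$. The corners are pins because $q$ divides $N$. The last claim holds because $s$ is invertible modulo $q$.

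**(b)** Put $h_i=s^{i-1}p_i$. If $p$ lies on three keys, then each of $h_1+h_2$, $h_1+h_3$ and $h_2+h_3$ is congruent to $0$ or $c$. Hence each $2h_k$ is congruent to one of $0,c,c+1,2c$. If $p_k=1$, this contradicts $0<2h_k\le2s^2<c$.

**(c)** Fix a direction, and let $l,m$ be the other two. Regard the key with $(p_l,p_m)=(i,j)$ as an edge of a bipartite graph on two copies of $\{1,\dots,N-1\}$. We need edge weights $a_L^2$ whose sum at every vertex $i$ is $\varphi(i)$.

Label the vertices on the two sides by $\alpha=s^{l-1}i$ and $\beta=s^{m-1}j$ modulo $q$. On each side, the label $0$ occurs once and every other label twice. Two vertices are adjacent exactly when $\alpha+\beta\in\{0,c\}$. Since $c$ is invertible modulo $q$, the graph on the labels is a single cycle. The graph of keys is therefore connected.

Give a pair of adjacent labels the total weight $3/2$ if $\alpha=-\beta\ne0$, and $1/2$ otherwise. Divide this total equally among the corresponding keys. Every vertex then has weight sum $1$, and every key has weight in $[1/8,1/2]$.

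It remains to add $\kappa i(N-i)$ to the sum at each vertex $i$. These increments have equal totals on the two sides, so they can be realized by changing weights on a spanning tree. Each change is a signed sum of increments, and has magnitude at most $\kappa N^3/2=1/16$. The resulting weights lie in $[1/16,9/16]$. ∎

### C. Force Equations for Both Designs

Split every piece at its pins. This partitions the contacts into *spans*, which join two pins, and *tails*, which run from a non-pin end of a piece to the nearest pin. A *boundary tail* starts at an end of a line, and a *tip tail* starts at a tip. Orient each tail toward its pin and each span arbitrarily.

Consider a span or tail with direction $u=\pm e_k$. If $p$ is one of its sites and $pp'$ is a contact in another direction, call $\langle u,z(p)-z(p')\rangle$ the *slope* of that transverse contact. All slopes are $O(\varepsilon)$. For a contact $b$ of the span or tail itself, let $\theta_b$ be the length of its projection on $u$. Then $\theta_b\le1$, and $\theta_b=1+O(\varepsilon^2)$ by (2).

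We define the forces by the equations
$$\theta_b\sigma_b=\lambda+\sum_{p}\ \sum_{pp'\text{ transverse}}\sigma_{pp'}\langle u,z(p)-z(p')\rangle.\tag{10}$$
The outer sum runs over the non-pin sites of the span or tail that precede $b$, including the initial site of $b$. We set $\lambda=0$ on tails, and choose $\lambda\in(0,1]$ on spans below.

There is one equation for each contact, and the coefficients of $\sigma$ on the right are $O(\varepsilon)$. For small $\varepsilon$, the system therefore has a unique solution, which is $O(1)$.

At a non-pin site, exactly one contact in direction $k$ leaves and at most one enters. Subtracting the equation of the entering contact, if there is one, from that of the leaving contact gives the $k$th component of (4). Thus only the bounds on $\sigma$ remain to be shown. For tip tails we use the following observation.

**Claim.** Suppose that:

1. every contact outside the tip tails has force at least $\sigma_0>0$;
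2. every slope at a non-pin site of a tip tail is at least $\varepsilon^2/2$;
3. every tip has a transverse contact outside the tip tails.

Then every contact of a tip tail has force at least $\sigma_0\varepsilon^2/2$.

Indeed, the equations (10) on the tip tails take the form $\sigma'=h+M\sigma'$. The matrix $M$ is entrywise nonnegative and is $O(\varepsilon)$, and every entry of $h$ is at least $\sigma_0\varepsilon^2/2$. Hence $\sigma'=\sum_{j\ge0}M^jh\ge h$.

### D. Proof of Lemma 3

**(1) Positions.** By Lemma 1, the deleted bond of a key $L$ has longitudinal component $1+2a_L\varepsilon+O(\varepsilon^2)>1$.

Consider an uncut $k$-line with constant coordinates $p_l,p_m$. It meets every key parallel to $e_l$ in the plane of constant $p_m$, and every key parallel to $e_m$ in the plane of constant $p_l$. These meetings occur away from its ends, and parallel keys are not adjacent, by (P1). Each meeting thus contributes $2a_L^2\varepsilon^2$ to the sum in (3). By Lemma 2(c), the recess of the line is
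$$\tfrac12\big(\varphi(p_l)+\varphi(p_m)\big)\varepsilon^2+O(\varepsilon^3).\tag{11}$$
Suppose that a boundary tail starts at $p$, and that the parallel lines through $p\pm e_l$ exist and are uncut. By (6) and (11), the slopes of the two contacts from $p$ to $p\pm e_l$ are $O(\varepsilon^2)$ and sum to
$$\kappa_{p_l}\varepsilon^2+O(\varepsilon^3).\tag{12}$$

**(2) Sizes of the forces.** In (10), take $\lambda=1$, $\varepsilon^2$ and $\varepsilon^3$ on the spans of edge, face and inner lines, respectively.

No key meets an edge line, so contacts of edge lines have slopes $O(\varepsilon^2)$. If $X$ is the largest force magnitude outside the edge lines, then (10) gives $X\le O(\varepsilon^2)+O(\varepsilon)X$. Hence $X=O(\varepsilon^2)$.

Edge lines consist of spans, so their forces are $1+O(\varepsilon^2)$. Inner lines do not meet edge lines, so their forces are $O(\varepsilon^3)$. In particular, all forces are at most $2$.

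**(3) Positivity.** There are five remaining cases.

**Case A: face lines.** Transverse contacts outside the edge lines contribute $O(\varepsilon^3)$ to (10). A span has no non-pin site on an edge line, so its forces are $\varepsilon^2+O(\varepsilon^3)$. A tail starts on an edge line, say of direction $l$, and (12) gives the forces $\kappa_{p_l}\varepsilon^2+O(\varepsilon^3)$. On each span or tail of a face line, the forces are therefore $\mu\varepsilon^2+O(\varepsilon^3)$ for one constant $\mu\in[\kappa,1]$.

**Case B: spans of inner lines.** Their non-pin sites lie in the interior of the cube, where all contacts belong to inner lines. Each transverse term is $O(\varepsilon^4)$, so the forces are $\varepsilon^3+O(\varepsilon^4)$.

**Case C: boundary tails of inner lines not adjacent to a parallel key.** All slopes along such a line are $O(\varepsilon^2)$, so its interior sites contribute $O(\varepsilon^5)$. The starting site $p$ lies inside a face and is not a pin. For each transverse direction $l$, its two contacts thus belong to a single span or tail, with a constant $\mu_l$ from Case A. By (12), the forces are
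$$\sum_{l\ne k}\mu_l\kappa_{p_l}\varepsilon^4+O(\varepsilon^5)\ge\kappa^2\varepsilon^4.$$

**Case D: boundary tails of inner lines adjacent to a parallel key $L$.** Both end pins of $L$ protrude. At either end of the line, the face contact to the neighboring pin therefore has slope $a_L\varepsilon+O(\varepsilon^2)$. By Case A, it contributes at least $\kappa\varepsilon^3/4+O(\varepsilon^4)$. There is no second adjacent parallel key, by (P1), and all other terms are $O(\varepsilon^4)$.

**Case E: tip tails.** The preceding cases give condition 1 of the Claim with $\sigma_0=\kappa^2\varepsilon^4$. On the tip tail of a key $L$, every slope is $a_L\varepsilon+O(\varepsilon^2)$, which gives condition 2. By Lemma 2(b), the tip lies on an uncut transverse line, which gives condition 3.

All forces are thus at least $\kappa^2\varepsilon^6/2\ge\varepsilon^7$ for small $\varepsilon$. ∎

### E. Proof of Lemma 4

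**(1) Pins.** If the difference $v$ of two pins has $|v_1|,|v_2|<s$, then $|v_1+sv_2|<q$. Hence $v_1+sv_2=0$, which forces $v=0$. The corners are pins, so (P1) holds. Every piece either contains the pin at its cut or has at least $q$ sites, so (P2) holds.

**(2) Positions.** To first order, the even key slides by $\varepsilon$ and the odd key by $-\varepsilon$, while their detached end pins do not move. Each boundary line meets exactly one sliding end. By (3), its recess is $\varepsilon^2/2+O(\varepsilon^3)$, so (7) extends to $j\in\{0,N\}$ up to $O(\varepsilon^3)$.

An inner line that is not a key crosses two sliding keys, at coordinates $5q$ and $6q$. By (2), each crossing shortens it by $\varepsilon^2+O(\varepsilon^3)$. At coordinates at most $4q$, the longitudinal displacements are therefore as follows.

| Part of a line of index $j$ | Displacement |
|---|---|
| Even non-key inner line, after its cut | $(2-\psi(j)/2)\varepsilon^2+O(\varepsilon^3)$ |
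| The same line, before its cut | $\psi(j)\varepsilon^2/2+O(\varepsilon^3)$ |
| Odd non-key inner line, or boundary line | $\psi(j)\varepsilon^2/2+O(\varepsilon^3)$ |
| Even key, after its cut | $\varepsilon+O(\varepsilon^2)$ |
| Odd key | $-\varepsilon+O(\varepsilon^2)$ |

Here $2-\psi/2\ge11/8$ and $\psi/2\le5/8$. Hence the deleted bond of every even line has length greater than one. The tip tail of such a line points in the positive direction and lies at coordinates below $4q$. The neighboring parallel lines are odd, so all slopes on this tail are at least $\varepsilon^2/2$.

The reflection $p\mapsto(N,N)-p$ exchanges the parities and the rules for cutting, so the same conclusions hold for odd lines. This proves condition 2 of the Claim.

The cut and the tip tail of an even line lie at coordinates below $4q$, and those of an odd line lie above $7q$. Our choice of parity therefore places the tip of every non-key line away from the cut and the tip tail of the line crossing it. The same is true for the keys, whose indices are $5q$ and $6q$. This proves condition 3.

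**(3) Forces.** Take $\lambda=1$ on the spans of boundary lines, and $\lambda=\varepsilon^2$ on those of inner lines. By (10), inner forces are $O(\varepsilon)$. Boundary lines consist of spans, so their forces are $1+O(\varepsilon^2)$.

Call a boundary tail *heavy* if it starts next to the protruding end of a key. The contact to that end has slope $\varepsilon+O(\varepsilon^2)$, so a heavy tail has forces $\varepsilon+O(\varepsilon^2)>0$.

For every other inner contact, boundary contacts enter (10) only with slopes $O(\varepsilon^2)$. All these forces are therefore $O(\varepsilon^2)$.

A heavy tail ends within distance $q$ of its starting site, so it meets no transverse key. When its contacts occur as transverse contacts in (10), their slopes are thus $O(\varepsilon^2)$. It follows that every inner contact, heavy or not, contributes $O(\varepsilon^3)$ to the right side of (10).

Consequently, inner spans have forces $\varepsilon^2+O(\varepsilon^3)$. By (7), a boundary tail of index $j$ that is not heavy has forces
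$$\Big(\psi(j)-\tfrac12\psi(j-1)-\tfrac12\psi(j+1)\Big)\varepsilon^2+O(\varepsilon^3)=N^{-2}\varepsilon^2+O(\varepsilon^3).$$
Condition 1 of the Claim holds with $\sigma_0=\varepsilon^2/(2N^2)$. All forces therefore lie in $[\varepsilon^7,2]$ for small $\varepsilon$. ∎

### F. Proofs of Theorem 1 and Corollary 1

Take the design for dimension $\nu$, and fix $\varepsilon=N^{-C_0}$ with a sufficiently large absolute constant $C_0$. Place obstacles at the points $y_p$ of the pins and agents at all other points $y_p$.

Contacts have length one, deleted bonds are longer, and all other distances are at least $\sqrt2-O(\varepsilon)>1$. The obstacles are at least $s-1\ge\Delta$ apart. Since $s\le\Delta+3$, there are $|\Lambda|=(N+1)^\nu\le C\Delta^{\nu^2}$ objects.

**(1) A linear estimate.** For displacements $w_p\in\mathbb R^\nu$, put
$$|w|=\max_p\|w_p\|,\qquad \ell_{pp'}(w)=\langle y_p-y_{p'},w_p-w_{p'}\rangle.$$
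Suppose that $\|w_p\|\le\eta$ at all pins, and that $\ell_b(w)\ge-\eta$ for all contacts. We show that
$$|w|\le K\eta\tag{13}$$
for a constant $K$ with $1\le K\le N^C$.

By (4), only the pins contribute to $\sum_b\sigma_b\ell_b(w)$, so this sum is at most $12|\Lambda|\eta$. It has at most $3|\Lambda|$ terms, each at least $-2\eta$. Hence
$$|\ell_b(w)|\le K_1\eta,\qquad K_1=18|\Lambda|\varepsilon^{-7}.$$
A contact in direction $k$ is the vector $\pm e_k+O(\varepsilon)$. The $k$th component of $w$ therefore changes across it by at most $K_1\eta+O(\varepsilon)|w|$. By (P2), every site is joined along its $k$-line to a pin by at most $N$ contacts. Thus
$$|w|\le\sqrt3\,(1+NK_1)\eta+O(\varepsilon)|w|.$$
For small $\varepsilon$, the last term can be absorbed on the left, which gives (13).

**(2) Finite displacements.** Suppose that $y+w$ is collision-free. Every contact involves an agent, so
$$1\le1+2\ell_{pp'}(w)+\|w_p-w_{p'}\|^2.$$
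Hence $\ell_b(w)\ge-2|w|^2$. If the obstacles are displaced by at most $\eta_0$, then (13) gives
$$|w|\le K(\eta_0+2|w|^2).\tag{14}$$
For $\eta_0=0$, either $w=0$ or $|w|\ge1/(2K)$. This proves (a).

For (b), set $\delta=1/(200K^2N)$ and $r=1/(20K)$. Since $\Delta\ge2$ and $N\le C\Delta^3$, we have $\delta\ge\Delta^{-C}$. The enlarged configuration clearly lies in $\mathcal F_{1+2\delta}(\mathcal O^*)$.

Since $\|y_p\|\le2N$, the enlargement moves each object by at most $4N\delta$. Write the given motion as $y+w(t)$. Then $|w(0)|\le5N\delta<r$, and (14) holds at all times with $\eta_0=5N\delta$. If $|w(t)|=r$, then (14) gives $r\le r/2+r/10$, which is false. By continuity, $|w(t)|<r$ for all $t$. Each agent therefore stays within $r+4N\delta<1/10$ of $x_i^*$. Scaling by $d$ completes the proof of Theorem 1.

**(3) The corollary.** Replace the obstacles $o_j^*$ by the first $m=|\mathcal O|$ agents, with targets $g_j=o_j^*$. Give the remaining agents $\Delta$-separated targets at distance more than $2\Delta$ from the whole arrangement. A motion that protects the first $m$ tasks with tolerance $\delta$ satisfies the hypotheses of part (b), and the conclusion follows. ∎

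### G. Proofs of Lemma 5 and Theorem 2

**(1) Paths.** Put $\rho=D^2/(2\sqrt{D^2-d^2})$, so that $d\le\rho<\Delta/2$. The closed balls of radius $\rho$ around the obstacles are disjoint. Their complement $W$ is therefore open and polygonally connected.

Let $B$ be a closed ball whose interior contains the closed $\rho$-neighborhoods of all obstacles, initial positions and targets. Give each agent a parking position, such that the closed $d$-balls around these positions are disjoint from each other and from $B$.

Suppose that some agents are still at their initial positions. We claim that $W$ contains a point at distance less than $\rho$ from one of them. If such an agent lies in $W$, take its position. Otherwise it lies within $\rho$ of an obstacle. Then take the point on the ray from that obstacle through the agent at distance slightly more than $\rho$ from the obstacle.

Join a point outside $B$ to this point by a polygonal path in $W$. Let $\xi$ be the first point of the path at distance $\rho$ from the set of remaining agents, and let $x_i$ attain this distance. Every obstacle and every other remaining agent has a position $y$ with $\|y-\xi\|\ge\rho$ and $\|y-x_i\|\ge D$. For $\tau\in[0,1]$,
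$$\begin{aligned}\|y-(1-\tau)x_i-\tau\xi\|^2&=(1-\tau)\|y-x_i\|^2+\tau\|y-\xi\|^2-\tau(1-\tau)\rho^2\\&\ge(1-\tau)D^2+\tau^2\rho^2\ \ge\ D^2-\frac{D^4}{4\rho^2}=d^2.\end{aligned}$$
Agent $i$ can thus move straight to $\xi$. It then follows the path backward until it first reaches $\partial B$, staying at least $\rho$ from the obstacles and the remaining agents. From there it travels outside $B$ to its parking position, avoiding the other parking balls.

After $n$ such moves, all agents are parked. Apply the same procedure to the target configuration and reverse it. This proves Lemma 5.

**(2) Tracking.** On an initial interval $[0,t_0]$, use the references
$$x_{id}(t)=x_i(0)+\dot x_i(0)\,t\,(1-t/t_0)^2.$$
Choose $t_0<T$ so small that each displacement is at most $(D-d)/2$. These references are collision-free and return to $x(0)$ at rest.

Divide $[t_0,T]$ among the finitely many straight segments from Lemma 5. Traverse each one from rest to rest with the profile $3\tau^2-2\tau^3$, and set $x_{id}=g_i$ for $t\ge T$. The references are continuously differentiable and have bounded, piecewise continuous accelerations.

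Under (9), Assumption 1 gives $\frac{d}{dt}\frac12\|\mathcal S_i\|^2\le-\|\mathcal S_i\|$ almost everywhere. Since $\mathcal S_i(0)=\tilde x_i(0)=0$, we obtain $\mathcal S_i\equiv0$ and then $\tilde x_i\equiv0$. The agents follow the references exactly, which proves Theorem 2. ∎

### H. Proof of Theorem 3

The upper bound on $n^*$ and the lower bound on $\delta^*$ follow from Theorem 1, since the trapped team cannot reach a distant, widely spaced configuration.

For the upper bound on $\delta^*$, put $\omega=(d/\Delta)^2\le1/9$ and $D=(1+\omega)d$. Then
$$\frac{D^2}{\sqrt{D^2-d^2}}\le\frac{(1+\omega)^2}{\sqrt2}\,\Delta<\Delta,$$
so Lemma 5 applies.

For the lower bound on $n^*$, put $D=\sqrt2\,d$ and suppose that $(n+1)D<\Delta$. We use an expanding flow, as in [19]. Let $U$ be the open set of configurations in which all distances involving an agent exceed $d/2$.

At a configuration in $U$, join two objects when their distance is at most $D$. Each component of this graph contains at most one obstacle. Dilate each component about its obstacle, or about one of its agents if it has none. The resulting velocities are bounded by $nD$, and every distance of at most $D$ increases at a rate greater than $d/2$. The same velocities have this property at all nearby configurations.

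A partition of unity now gives a smooth bounded vector field on $U$ with the same property. Its flow preserves $\mathcal F_d(\mathcal O)$ and carries it into $\mathcal F_D(\mathcal O)$ within unit time. Since $\Delta>2d$, Lemma 5 shows that $\mathcal F_d(\mathcal O)$ is path connected. ∎
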